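# Coordinated Beamforming with One Extra Antenna: Complexity Analysis and Global Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a single carrier interference channel, maximizing the harmonic mean or the proportional fairness utility is a convex problem when every base station has one antenna. Liu, Dai and Luo showed that it is NP-hard when every base station has two. We ask how many extra antennas it takes to cause this change. Under individual power constraints the answer is one: both problems are NP-hard even if a single base station has two antennas and all others have one. This hardness concerns exponentially small errors, and necessarily so unless P = NP, because we also give a fully polynomial time approximation scheme for any fixed number $m$ of extra antennas. Under a total power constraint the answer is different. For every fixed $m$, an $\epsilon$-optimal solution can be computed in time polynomial in the input length and $\log(1/\epsilon)$. Assuming the exponential time hypothesis, the degree of both running times must grow with $m$.

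**Index Terms**

MISO interference channel, coordinated beamforming, complexity, power constraints, global optimization.

## I. INTRODUCTION

Fair power control among single antenna links is a rare tractable problem in interference management. For the harmonic mean and proportional fairness utilities, it is convex in the logarithms of the powers [2]. Liu, Dai and Luo [1] showed that tractability is lost in the multiple-input single-output (MISO) interference channel with two antennas per base station. Their reduction stores each Boolean variable in the beam of a separate base station, so it needs an unbounded number of multi-antenna transmitters.

This leaves open what happens when only a few base stations of a large network are upgraded. Let $m$ be the number of antennas minus the number of base stations. The beam directions have $2m$ real degrees of freedom, and fixing them leaves a convex problem. One might therefore expect polynomial time solvability for small $m$. We show that this depends on the power constraints. The following results hold for both utilities.

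- Under the individual power constraints of [1], the problem is NP-hard already for $m=1$ (Theorem 3.1). For each fixed $m$, it has a fully polynomial time approximation scheme, or FPTAS (Theorem 4.1).
- Under a total power constraint, it is polynomial time solvable for each fixed $m$ (Theorem 4.2).
- In both cases the exponent of the running time must grow with $m$, assuming the exponential time hypothesis (Theorem 3.2).

The difference comes from saturation. As one beam turns, the single antenna transmitters reach and leave their power limits. We arrange for them to read off the digits of the beam direction, so that one real number encodes $n$ binary choices. Under a total budget there is no saturation, and the optimal value of power control is analytic in the channel gains, with a radius that does not depend on their dynamic range.

### A. Related Work

The closest results are those of [1] and [2]. Hardness under outage constraints is studied in [3], and [4] is a recent survey. General global methods such as [5] use branch and bound and carry no polynomial time guarantee. We know of no earlier analysis in terms of $m$.

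One nonconvex direction is known to cause NP-hardness in quadratic and multiplicative programming [6], [7]. Those reductions use general linear constraints, which power control does not offer. It offers only upper bounds on the variables and a Hessian with nonpositive off-diagonal entries, a structure known for making quadratic programs easy [8]. The idea of simulating a circuit by layers of geometrically decreasing weight comes from work such as [9]. Here we must also cancel the cost of each layer and its reaction on the preceding one.

Our FPTAS is in the spirit of low-rank schemes [10] and uses the maximum determinant argument of [11]. Absorbing a total budget into the gain matrix is standard [12]. Passing from analyticity to a polynomial approximation of low degree is an idea familiar from [13].

*Notation:* Boldface denotes vectors and matrices, and $\dagger$ the Hermitian transpose. Vector inequalities are entrywise. Logarithms are natural. $\mathcal P_D$ is the space of real polynomials of degree at most $D$, normed by the largest absolute coefficient.

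## II. PROBLEM FORMULATION

Base station $k\in\{1,\dots,K\}$ has $L_k$ antennas and serves receiver $k$ with the beamformer $\mathbf v_k\in\mathbb C^{L_k}$. Put $m=\sum_k(L_k-1)$. With $\mathbf h_{jk}$ the channel from base station $j$ to receiver $k$,

$$\mathrm{SINR}_k=\frac{|\mathbf h_{kk}^\dagger\mathbf v_k|^2}{\sigma_k^2+\sum_{j\ne k}|\mathbf h_{jk}^\dagger\mathbf v_j|^2},\qquad r_k=\log(1+\mathrm{SINR}_k).$$

We maximize the proportional fairness utility $H_2=(\prod_k r_k)^{1/K}$ or the harmonic mean utility $H_3=K/\sum_k r_k^{-1}$, subject to either

$$\|\mathbf v_k\|^2\le P_k,\quad 1\le k\le K,\tag{1}$$

or

$$\textstyle\sum_k\|\mathbf v_k\|^2\le P.\tag{2}$$

Equivalently, we minimize the cost $\mathcal C=\sum_kU(r_k)$, where $U(r)=-\log r$ for $H_2$ and $U(r)=1/r$ for $H_3$.

All data are rational, with total length $N$. Direct channels are nonzero, and noise powers and budgets are positive. A feasible point is *$\epsilon$-optimal* if its utility is at least $1-\epsilon$ times the maximum. As in [1], *polynomial time solvable* means that such a point can be found in time polynomial in $N$ and $\log(1/\epsilon)$. An FPTAS may take time polynomial in $N$ and $1/\epsilon$.

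No rate exceeds $\mathrm{poly}(N)$, and space matched beamformers give every user a rate of at least $2^{-\mathrm{poly}(N)}$. Hence all rates at an optimum are at least $2^{-\mathrm{poly}(N)}$, and it suffices to minimize $\mathcal C$ to within $\epsilon/\mathrm{poly}(N)$. Up to a phase we may write

$$\mathbf v_k=\sqrt{x_k}\,\mathbf u_k,\qquad \mathbf u_k=\mathbf h_{kk}/\|\mathbf h_{kk}\|^2+\mathbf B_k\mathbf w_k,\qquad\mathbf w_k\in\mathbb R^{2(L_k-1)}.\tag{3}$$

The columns of $\mathbf B_k$ form a rational basis, over $\mathbb R$, of the orthogonal complement of $\mathbf h_{kk}$. At an optimum, $\mathbf w=(\mathbf w_k)_k\in\mathbb R^{2m}$ lies in a ball of computable radius $2^{\mathrm{poly}(N)}$.

Let $\varphi(s)=U(\log(1+e^{-s}))$ be the cost of a user with SINR $\gamma=e^{-s}$. Put $r=\log(1+\gamma)$ and $q=\gamma/(1+\gamma)$, and let $p=0$ for $H_2$ and $p=1$ for $H_3$. Then

$$\varphi'=q/r^{1+p},\qquad \varphi''/\varphi'=(1+p)q/r-(1-q).\tag{4}$$

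Since $2\gamma/(2+\gamma)\le r<\gamma$, it follows that

$$0<\varphi''\le\varphi'.\tag{5}$$

For fixed $\mathbf w$, minimizing $\mathcal C$ is thus a convex problem in the variables $\log x_k$, as in [2]. The ellipsoid method [14] solves it in polynomial time.

## III. COMPLEXITY ANALYSIS

### A. One Extra Antenna

**Theorem 3.1 (One Extra Antenna):** Under the individual constraints (1), maximizing $H_2$ or $H_3$ is NP-hard even if all channels are real, one base station has two antennas, and all others have one. More precisely, it is NP-hard to approximate the optimal value to relative error $2^{-\mathrm{poly}(N)}$, for a suitable polynomial.

We reduce from PARTITION [15]: given positive integers $a_1,\dots,a_n$, decide whether $\sum_i\beta_ia_i=0$ for some $\boldsymbol\beta\in\{\pm1\}^n$. The main step, proved in Appendix A, encodes this question in a convex quadratic program with one scalar parameter.

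**Lemma 3.1:** From a PARTITION instance one can construct in polynomial time a rational $\Delta>0$ and a function

$$E(t,\mathbf y)=\mathbf y^T\mathbf A\mathbf y-2\mathbf b(t)^T\mathbf y+b_0(t)$$

with rational coefficients and the following properties. The matrix $\mathbf A$ is symmetric, with nonpositive off-diagonal entries and row sums at least $1/2$. The entries of $\mathbf b$ lie in $\mathcal P_4$, and $b_0\in\mathcal P_8$. Moreover:

1) for a true instance, $E\le\Delta$ for some $|t|\le2$ and $\mathbf y\le\mathbf 0$;
2) for a false instance, $E\ge5\Delta$ for all $|t|\le3$ and $\mathbf y\le\mathbf 0$.

In Appendix B, $t$ becomes a beam direction, $\mathbf y$ becomes a vector of scaled log-powers, and $\mathbf y\le\mathbf 0$ becomes (1). This gives the next lemma, in which $F=\sum_k1/\mathrm{SINR}_k$ and $S_k=|\mathbf h_{kk}^\dagger\mathbf v_k|^2$.

**Lemma 3.2:** From a PARTITION instance one can construct in polynomial time a real network with $m=1$ and constraints (1), and rationals $F_1,\Delta'>0$, such that:

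1) for a true instance, some feasible point has $F\le F_1$ and all $S_k\in[1/2,2]$;
2) for a false instance, every feasible point has $F\ge F_1+\Delta'$.

*Proof of Theorem 3.1:* Start from this network. Below, $\eta$ and $\kappa$ are squares of positive rationals of polynomial length.

For $H_3$, multiply the direct channels by $\sqrt\eta$, where $\eta\le\Delta'/K$. Since $1/\gamma\le1/\log(1+\gamma)\le1/\gamma+1/2$, the cost satisfies $F\le\eta\,\mathcal C\le F+\Delta'/2$. This separates the two cases.

For $H_2$, let $I_k$ be the interference-plus-noise power at receiver $k$ of the original network. We form a new network with $2K$ users.

- Receiver $k$ has unit noise and hears only base station $k$, through $\sqrt\kappa\,\mathbf h_{kk}$.
- A new receiver $k^*$ has noise $\eta\sigma_k^2$. It hears base station $k$ through $\mathbf h_{kk}$, and each original base station $j\ne k$ through $\sqrt\eta\,\mathbf h_{jk}$.
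- Base station $k^*$ has one antenna, budget $1$ and direct channel $\sqrt\kappa$. It interferes with nobody, so we may assume that it uses full power.

Users $k$ and $k^*$ have SINRs $\kappa S_k$ and $\kappa/(S_k+\eta I_k)$, whose product is $\kappa^2/(1+\eta I_k/S_k)$. Take $\eta\le\Delta'/(F_1+\Delta')^2$ and $\kappa\le\eta\Delta'/(16K)$. We use $\log\gamma-\gamma\le\log\log(1+\gamma)\le\log\gamma$. For a false instance, every feasible point has

$$\mathcal C+2K\log\kappa\ge\log(1+\eta F)\ge\eta(F_1+\Delta'/2).$$

For a true instance, the point in Lemma 3.2 has

$$\mathcal C+2K\log\kappa\le\eta F_1+4K\kappa\le\eta(F_1+\Delta'/4).$$

For both utilities the relative gap is at least $2^{-\mathrm{poly}(N)}$. ■

Adding antennas with zero channel coefficients extends the theorem to every fixed $m\ge1$. The constructed gains have an exponentially large dynamic range, and the theorem makes no claim about typical channels.

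### B. A Growing Number of Extra Antennas

**Theorem 3.2 (Dependence on $m$):** Assume the exponential time hypothesis (ETH). For either utility and either power constraint, no algorithm finds an $\epsilon$-optimal point in time $f(m)(N/\epsilon)^{o(m)}$ for a computable $f$, even if all $L_k\le2$.

*Proof:* Under ETH, one cannot decide in time $f(m)n^{o(m)}$ whether a graph on $\{1,\dots,n\}$ has an $m$-clique [16]. Let $m\le n$, $T=n^6$ and $\lambda=\log4$, and set all budgets to $1$.

Create $m$ *selector users* with beamformers $(u_i,\theta_i)^T$, direct channels $2^{T^2}(1,0)^T$, unit noise and no interference. For each $i<j$ and each ordered adjacent pair $(a,b)$, create a single antenna *edge user*. It has direct channel $2^{T^3}$, noise $4^{-T^3}$ and interference $|\theta_i-au_i|^2+|\theta_j-bu_j|^2$, and it interferes with nobody. Then $K=O(n^4)$. Put

$$g=U(\lambda T^3)-U(2\lambda T^3),\qquad\mathcal C_0=mU(\lambda T^2)+(K-m)U(\lambda T^3)-\tbinom m2g.$$

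Given a clique $a_1,\dots,a_m$, use power $1/K$ everywhere and set $\theta_i=a_iu_i$. Up to $O(\log n)$, the selectors have rate $\lambda T^2$, some $\binom m2$ edge users have rate $2\lambda T^3$, and the others have rate at least $\lambda T^3$. Hence $\mathcal C\le\mathcal C_0+O(gK\log n/T)$.

Suppose there is no clique. Selector rates never exceed $\lambda T^2+1$, and edge rates never exceed $2\lambda T^3+1$. If some $|u_i|<4^{-T^2}$, that user costs at least $\lambda T^2$, so $\mathcal C\ge\mathcal C_0+\lambda T^2-O(K)$. Otherwise, each $i$ has at most one vertex $a$ with $|\theta_i-au_i|<|u_i|/2$. Fewer than $\binom m2$ edge users meet this condition at both ends, and all others have rate at most $\lambda T^3+O(T^2)$. Hence $\mathcal C\ge\mathcal C_0+g-O(gK/T)$.

For large $n$ the gap is at least $g/2$. Both $N$ and the required $1/\epsilon$ are $n^{O(1)}$, with an absolute exponent. ■

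Table I collects these results and those of the next section.

**TABLE I. COMPLEXITY OF MAXIMIZING $H_2$ OR $H_3$**

| Extra antennas | Individual constraints (1) | Total constraint (2) |
|---|---|---|
| $m=0$ | Convex [2] | Convex |
| Fixed $m\ge1$ | NP-hard; has an FPTAS | Polynomial time solvable |
| Unrestricted $m$ | NP-hard [1]; no $f(m)(N/\epsilon)^{o(m)}$ algorithm under ETH | No $f(m)(N/\epsilon)^{o(m)}$ algorithm under ETH |

## IV. GLOBAL ALGORITHMS FOR A FIXED NUMBER OF EXTRA ANTENNAS

Fix $m\ge1$. Both algorithms cover the beam directions by cells on which the gains are almost constant. The following lemma is proved in Appendix C.

**Lemma 4.1:** Let a list of polynomials $Q$ on $\mathbb R^{2m}$ be given. Suppose each is a positive constant plus a nonnegative combination of squares of affine functions, with rational data, and that the linear parts of all these affine functions span the dual of $\mathbb R^{2m}$. Let $R>1$ and $0<\eta<1$. In time polynomial in the data length, $\log R$ and $1/\eta$, one can list rational affine maps $\psi$ such that the cells $\psi([-1,1]^{2m})$ cover the ball of radius $R$, and

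$$\left|Q(\psi(\mathbf z))/Q(\psi(\mathbf 0))-1\right|\le\eta$$

for all $Q$ and all $\mathbf z\in\mathbb C^{2m}$ with $\|\mathbf z\|_\infty\le4$.

By (3), the lemma applies to the functions $\|\mathbf u_j\|^2$ and $|\mathbf h_{jk}^\dagger\mathbf u_j|^2+\kappa\|\mathbf u_j\|^2$, $\kappa>0$, regarded as polynomials in $\mathbf w$.

### A. Individual Power Constraints

**Theorem 4.1 (Approximation Scheme):** For fixed $m$, maximizing $H_2$ or $H_3$ under (1) has an FPTAS.

*Proof:* Apply Lemma 4.1 to these functions with $\eta=\epsilon/4$ and $\kappa=\eta\min_k\sigma_k^2/\sum_jP_j$. At each cell center $\psi(\mathbf 0)$, solve the convex power control problem to accuracy $\epsilon/2$. Return the best point found.

Let $(\mathbf x,\mathbf w)$ be optimal, with $\mathbf w$ in the cell of $\psi$. The point $((1-\eta)\mathbf x,\psi(\mathbf 0))$ is feasible. Its signal powers are $1-\eta$ times the optimal ones, and its interference at receiver $k$ is larger by at most $\kappa\sum_jP_j\le\eta\sigma_k^2$. Every SINR, and hence every rate, retains a fraction $(1-\eta)/(1+\eta)\ge1-\epsilon/2$. ■

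### B. A Total Power Constraint

**Theorem 4.2 (Total Power Constraint):** For fixed $m$, maximizing $H_2$ or $H_3$ under (2) is polynomial time solvable.

At an optimum (2) is tight, and then $1/\mathrm{SINR}_k=\sum_ja_{jk}x_j/x_k$, where

$$a_{jk}(\mathbf w)=\mathbb 1_{j\ne k}\,|\mathbf h_{jk}^\dagger\mathbf u_j|^2+\sigma_k^2\|\mathbf u_j\|^2/P>0.$$

This expression is invariant under scaling of $\mathbf x$. The problem is therefore to minimize $V(\mathbf a(\mathbf w))$, where

$$V(\mathbf a)=\min_{\mathbf y\in\mathbb R^K}\sum_k\varphi(s_k),\qquad s_k=\log\sum_ja_{jk}e^{y_j-y_k}.\tag{6}$$

We have $\varphi(s)\ge s$ for $H_2$ and $\varphi(s)\ge e^s$ for $H_3$, and $s_k\ge\log a_{jk}+y_j-y_k$ for all $j$. So the minimum is attained. If all $|\log a_{jk}|\le\mathrm{poly}(N)$, comparison with $\mathbf y=\mathbf 0$ shows that all $|y_j-y_k|$ and $|s_k|$ at a minimizer are at most $\mathrm{poly}(N)$. The key lemma is proved in Appendix D.

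**Lemma 4.2:** There is an absolute constant $c>0$ with the following property. For every positive matrix $\mathbf a$, the function $\boldsymbol\delta\mapsto V\big((a_{jk}e^{\delta_{jk}})_{j,k}\big)$ extends holomorphically to $\|\boldsymbol\delta\|_\infty<cK^{-6}$. If all $|\log a_{jk}|\le\mathrm{poly}(N)$, the extension is bounded by $2^{\mathrm{poly}(N)}$.

*Proof of Theorem 4.2:* We use the following algorithm.

> **An Interpolation Algorithm for a Total Power Constraint**
>
> **Step 1.** Apply Lemma 4.1 to the $a_{jk}$, with a rational $\eta\le cK^{-6}/4$ of that order.
>
> **Step 2.** For each cell, evaluate $f(\mathbf z)=V(\mathbf a(\psi(\mathbf z)))$ on the tensor Chebyshev grid of degree $n$ in $[-1,1]^{2m}$. Form the interpolating polynomial.
>
> **Step 3.** Minimize each interpolant over $[-1,1]^{2m}$. At the best point found, solve (6) and scale the powers to meet (2).

There are polynomially many cells. By Lemmas 4.1 and 4.2, each $f$ is holomorphic and bounded by $2^{\mathrm{poly}(N)}$ on the polydisc of radius $4$. Its Taylor polynomial of degree $n$ in each variable therefore has error $2^{\mathrm{poly}(N)}4^{-n}$ on the cube. Chebyshev interpolation loses a further factor $O(\log n)^{2m}$. Hence $n=\mathrm{poly}(N)+O(\log(1/\epsilon))$ gives uniform error $\epsilon/\mathrm{poly}(N)$, and polynomially many bits suffice for the nodes, values and coefficients.

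Step 2 solves $(n+1)^{2m}$ convex problems per cell. In a fixed number of variables, the feasibility of polynomial inequalities is decidable in time polynomial in their degrees and bit length [17]. Bisection on the value and then on the coordinates therefore performs Step 3 in polynomial time. ■

## V. CONCLUSION

Under individual power constraints, a single extra antenna makes fair coordinated beamforming NP-hard, although any fixed number of them still permits an FPTAS. Under a total power constraint, any fixed number of extra antennas leaves the problem polynomial time solvable. Our algorithms establish worst-case complexity, and we have not tested their practical efficiency.

## APPENDIX A: PROOF OF LEMMA 3.1

We build a chain of levels. A level receives a number $d$, determines its sign $\beta$, and passes on $(d-\beta c)/\rho$. Of its two blocks of variables, one is free and the other is held at the upper bound, according to $\beta$. Claim 1 lets us make the total cost independent of this choice.

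Let $\mathbf f(x)$ be the vector of the six polynomials $4x^4\pm x^j-1$, $j=1,2,3$. Each equals $-1$ at $0$ and is at least $2x^4$ for $|x|\ge1$.

**Claim 1:** There are positive rational constants $\eta_0,\omega,\gamma,\Gamma,\kappa,\rho$, with $\gamma<1\le\Gamma$, $\kappa\le\gamma/(200\Gamma)$ and $\rho\le\min\{\gamma/3,1/5\}$, such that the following holds for the $10\times10$ matrix $\mathbf G=\mathbf I-\kappa\mathbf 1\mathbf 1^T$. Given $c\in[1,1+\rho]$ and $R\in\mathcal P_8$ with $\|R\|\le\eta_0$, a bounded number of arithmetic operations produce $\mathbf p^+,\mathbf p^-\in\mathcal P_4^{10}$ of bounded norm such that, for $\beta=\pm1$:

1) $(\mathbf p^+)^T\mathbf G\mathbf p^+-(\mathbf p^-)^T\mathbf G\mathbf p^-=R$.
2) $\|\mathbf p^\beta(d)\|_\infty\le\Gamma(1+d^4)$ for all $d$.
3) $\mathbf G\mathbf p^\beta(d)\ge\frac\gamma2(1+d^4)\mathbf 1$ if $\beta d\le0$, and $\mathbf p^\beta(d)\le-\gamma\mathbf 1$ if $|d-\beta|\le\gamma$.
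4) The first six entries of $\mathbf p^\beta(d)$ are $\omega\mathbf f(d-\beta c)$.
5) The stacked vector $\mathbf g=(\mathbf G\mathbf p^+;\mathbf G\mathbf p^-)$ can be written as $\mathbf g(d)=\mathbf C\,(\omega\mathbf f(\rho d);\mathbf 0)+\mathbf e$. Here $\mathbf e$ is a constant vector, and $\mathbf C$ is a nonnegative $20\times10$ matrix with bounded entries whose last four columns vanish.

To prove this, put $D_\beta=3(d-\beta)$. Define $\mathbf q^\beta\in\mathcal P_4^4$, indexed by $(s_+,s_-)\in\{\pm1\}^2$, by

$$q^\beta_{s_+,s_-}=(D_{-\beta}^2+1)(D_\beta^2+2s_\beta D_\beta-1).$$

These quartics have leading coefficient $81$, are negative at $d=\beta$, and are positive for $\beta d\le0$. The identity $(x^2+2x-1)^2+(x^2-2x-1)^2=2(x^2+1)^2$ gives

$$(\mathbf q^+)^T\mathbf q^+=(\mathbf q^-)^T\mathbf q^-.$$

The entries of $\mathbf q^++\mathbf q^-$ span the quartic $D_+^2D_-^2-1$ and the coprime cubics $D_+(D_-^2+1)$ and $D_-(D_+^2+1)$. The two cubics generate $\mathcal P_5$ with multipliers in $\mathcal P_2$, and the quartic supplies the higher degrees. Hence $\mathbf u\mapsto\mathbf u^T(\mathbf q^++\mathbf q^-)$ maps $\mathcal P_4^4$ onto $\mathcal P_8$. Restrict $\mathbf u$ to a fixed rational subspace on which this map is bijective, and set

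$$\mathbf p^\beta=\big(\omega\mathbf f(d-\beta c);\ \mathbf q^\beta+\beta\mathbf u\big).$$

The terms quadratic in $\mathbf u$ cancel in property 1), which is thus a square linear system. At $\omega=\kappa=0$ and $R=0$, it is nonsingular with solution $\mathbf u=\mathbf 0$. So there is $\eta_0$ such that, for $\omega,\kappa,\|R\|\le\eta_0$ and $c\in[1,2]$, the solution is small enough to preserve the three sign properties of $\mathbf q^\beta$ with uniform margins.

Fix $\omega=\eta_0$. Choose $\Gamma$ to bound all coefficients and give property 2). Choose $\gamma$ so small that each entry of $\mathbf p^\beta$ has leading coefficient at least $\gamma$, is at least $\gamma(1+d^4)$ for $\beta d\le0$, and is at most $-\gamma$ when $|d-\beta|\le\gamma$ and $c\le1+\gamma$. Fix $\kappa\le\min\{\eta_0,\gamma/(200\Gamma)\}$. Then property 3) holds, and the entries of $\mathbf g$ have leading coefficients at least $\gamma/2$.

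Finally, for small $\rho$, each entry of $\mathbf g(x/\rho)$ is a positive multiple of some $x^4+\sum_{j\le3}e_jx^j$ with $|e_1|+|e_2|+|e_3|\le1/4$. Such a polynomial is a constant plus a nonnegative combination of the entries of $\mathbf f(x)$. This gives property 5) and proves Claim 1.

**Claim 2:** Given rationals $c_1,\dots,c_n\in[1,1+\rho]$ and $\zeta>0$, let $\mathcal T=\{\sum_i\beta_ic_i\rho^{i-1}:\boldsymbol\beta\in\{\pm1\}^n\}$. One can construct in polynomial time a function $E$ of the form in Lemma 3.1 such that $\min_{\mathbf y\le\mathbf 0}E(t,\mathbf y)$ is at least $\mathrm{dist}(t,\mathcal T)^2-\zeta$ for $|t|\le3$, and at most $\zeta$ for $t\in\mathcal T$.

*Construction.* Let $\Lambda=\lambda^2$, where $\lambda$ is a sufficiently large integer constant. Start with $Z_{n+1}(d)=d^2$. For $i=n,\dots,1$, put

$$Z^\beta(d)=\Lambda^{-1}Z_{i+1}\big((d-\beta c_i)/\rho\big).$$

Apply Claim 1 with $c=c_i$ and $R=Z^--Z^+$ to obtain $\mathbf p_i^\pm,\mathbf g_i,\mathbf C_i,\mathbf e_i$. By property 1), the polynomial

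$$Z_i=(\mathbf p_i^\beta)^T\mathbf G\mathbf p_i^\beta+Z^\beta\tag{7}$$

does not depend on $\beta$. For large $\Lambda$, induction shows that $\|Z_i\|$ stays bounded and $\|R\|\le\eta_0$. To keep all numbers short, we round the coefficients of $Z_i$ to multiples of $2^{-B}$ before going on. Thus (7) holds up to a polynomial of norm at most $2^{-B}$.

Level $i$ has variables $\mathbf y_i=(\mathbf y_i^+;\mathbf y_i^-)\in\mathbb R^{20}$ and output $\mathbf z_i=\mathbf y_i^++\mathbf y_i^-$. Replace $\mathbf C_1$ by $\mathbf 0$ and $\mathbf e_1$ by $\mathbf g_1(t)$. With $\mathbf M=\mathbf I-\kappa\mathbf 1\mathbf 1^T$ of order $20$, define

$$\mathbf M_i=\mathbf M+\Lambda^{-1}\mathbf C_i\mathbf G^{-1}\mathbf C_i^T,$$

$$E=\Lambda^nZ_1(t)+\sum_{i=1}^n\Lambda^{n+1-i}\left[\mathbf y_i^T\mathbf M_i\mathbf y_i-2\mathbf y_i^T(\mathbf C_i\mathbf z_{i-1}+\mathbf e_i)\right].$$

In the variables $\lambda^{n+1-i}\mathbf y_i$, the quadratic part has diagonal blocks $\mathbf M_i$ and adjacent blocks $-\lambda^{-1}(\mathbf C_i,\mathbf C_i)$ and their transposes. For large $\lambda$, its off-diagonal entries are nonpositive and its row sums are at least $1/2$. So $E$ has the required form and is strictly convex in $\mathbf y$. We continue in the unscaled variables.

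*A candidate minimizer.* Given $t$, set $d_1=t$, choose $\beta_i\in\{\pm1\}$ with $\beta_id_i\ge0$, and put $d_{i+1}=(d_i-\beta_ic_i)/\rho$. Properties 4) and 5) give

$$\mathbf C_{i+1}\mathbf p_i^{\beta_i}(d_i)+\mathbf e_{i+1}=\mathbf g_{i+1}(d_{i+1}).\tag{8}$$

Define a point backwards by

$$\mathbf y_i^{-\beta_i}=\mathbf 0,\qquad\mathbf y_i^{\beta_i}=\mathbf p_i^{\beta_i}(d_i)+\mathbf G^{-1}\boldsymbol\ell_i,\qquad\boldsymbol\ell_i=\Lambda^{-1}\mathbf C_{i+1}^T\mathbf y_{i+1},\tag{9}$$

with $\boldsymbol\ell_n=\mathbf 0$. Put $w_i=1+d_i^4$, so that $w_{i+1}\le17\rho^{-4}w_i$. For large $\Lambda$, backward induction gives

$$\|\mathbf y_i\|_\infty\le2\Gamma w_i,\qquad\|\boldsymbol\ell_i\|_\infty,\ \|\mathbf G^{-1}\boldsymbol\ell_i\|_\infty\le\gamma w_i/100.\tag{10}$$

By (8) and (9), $\mathbf C_i\mathbf z_{i-1}+\mathbf e_i=\mathbf g_i(d_i)+(\mathbf M_i-\mathbf M)\mathbf y_i$. Therefore

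$$\nabla_{\mathbf y_i}E=2\Lambda^{n+1-i}\left[\mathbf M\mathbf y_i-\mathbf g_i(d_i)-(\boldsymbol\ell_i;\boldsymbol\ell_i)\right].$$

Block $\beta_i$ of the bracket is zero. By property 3) and (10), each entry of block $-\beta_i$ is at most $(20\kappa\Gamma-\gamma/2+\gamma/100)w_i<0$. So (9) minimizes $E(t,\cdot)$ subject to the constraints $\mathbf y_i^{-\beta_i}\le\mathbf 0$ alone. Its value is a lower bound on $\min_{\mathbf y\le\mathbf 0}E$.

*Its value.* The point (9) also minimizes $E$ on the subspace where all $\mathbf y_i^{-\beta_i}$ vanish. On this subspace, eliminate $\mathbf y_1^{\beta_1}$, regarding $\boldsymbol\ell_1=\Lambda^{-1}\mathbf C_2^T\mathbf y_2$ as a function of $\mathbf y_2$. With $\mathbf p=\mathbf p_1^{\beta_1}(d_1)$, the terms involving $Z_1$ or $\mathbf y_1$ become

$$\Lambda^n\left[Z_1(d_1)-\mathbf p^T\mathbf G\mathbf p-2\mathbf p^T\boldsymbol\ell_1-\boldsymbol\ell_1^T\mathbf G^{-1}\boldsymbol\ell_1\right].$$

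Add $\Lambda^{n-1}[\mathbf y_2^T\mathbf M_2\mathbf y_2-2\mathbf y_2^T\mathbf e_2]$ and use (7) and (8). Apart from the rounding error, the result is

$$\Lambda^{n-1}\left[Z_2(d_2)+\mathbf y_2^T\mathbf M\mathbf y_2-2\mathbf y_2^T\mathbf g_2(d_2)\right].$$

This is the form that level 1 had. Repeating the step $n$ times leaves

$$Z_{n+1}(d_{n+1})=\rho^{-2n}\Big(t-\sum_i\beta_ic_i\rho^{i-1}\Big)^2\ge\mathrm{dist}(t,\mathcal T)^2.$$

For $|t|\le3$ we have $|d_i|\le3\rho^{-n}$. The rounding errors thus total at most $9n\Lambda^n(3\rho^{-n})^82^{-B}$, which is at most $\zeta$ for a polynomially large $B$.

If $t=\sum_i\beta_ic_i\rho^{i-1}\in\mathcal T$, the recursion recovers these signs, with $|d_i|\le3/2$, $|d_i-\beta_i|\le3\rho\le\gamma$ and $d_{n+1}=0$. By property 3) and (10), the point (9) then satisfies $\mathbf y\le\mathbf 0$. This proves Claim 2.

To finish, put $\chi=\rho^{n+1}/\sum_ia_i$, $\Delta=\chi^2/12$ and $\zeta=\Delta/2$. Apply Claim 2 twice, with $c_i=1$ and with $c_i'=1+\chi a_i\rho^{1-i}$. Add the two functions, using the same $t$ and disjoint variables $\mathbf y$.

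The points of $\mathcal T$ and $\mathcal T'$ with signs $\boldsymbol\beta$ differ by $\chi\sum_i\beta_ia_i$, which is at most $\rho^{n+1}$ in absolute value. Distinct points of $\mathcal T$ are at least $\frac32\rho^{n-1}$ apart. For a true instance, $\mathcal T$ and $\mathcal T'$ share a point, at which the minimum is at most $\Delta$. For a false instance, they are at distance at least $\chi$, so the minimum is at least $\chi^2/2-\Delta=5\Delta$.

## APPENDIX B: PROOF OF LEMMA 3.2

We first show how to generate polynomials from one beam direction.

**Claim 1:** There are finitely many rational pairs $(\alpha_j,\beta_j)$ with $|\alpha_j|<1$ such that the vectors of Taylor coefficients of orders $1,\dots,32$ of the functions

$$G_j(\theta)=\big((\alpha_j+\beta_j\theta)^2+1-\alpha_j^2\big)^{1/3}$$

generate $\mathbb R^{32}$ as a convex cone.

The $k$-th coefficient is $C_k(-\alpha)\beta^k$, where $C_k$ is the Gegenbauer polynomial with parameter $-1/3$. For $k\ge1$, $C_k$ is nonzero and orthogonal to constants for the weight $(1-x^2)^{-5/6}$ [18, Sec. 4.7], so it changes sign on $(-1,1)$. Suppose that $\sum_k\ell_kC_k(-\alpha)\beta^k\ge0$ for all $|\alpha|<1$ and $\beta>0$. Letting $\beta\to0$ shows that there is no first nonzero $\ell_k$. Hence the cone generated by all rational pairs is dense and convex, and so equals $\mathbb R^{32}$. Finitely many pairs suffice to generate the vectors $\pm\mathbf e_k$. This proves Claim 1.

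The coefficient vectors are rational. We can therefore fix rationals $\mu_j\ge1$ with $\sum_j\mu_j(G_j-1)=O(\theta^{33})$. For every rational $p\in\mathcal P_8$, we can also compute rationals $0\le\nu_j=O(\|p\|)$ with

$$\textstyle\sum_j\nu_j(G_j(\theta)-1)=p(\theta)-p(0)+O(\|p\|\theta^{33}).$$

*Construction.* Take $E$ and $\Delta$ from Lemma 3.1, and let $s_k$ be the row sums of $\mathbf A$. Let the integer $D\ge2$ bound the dimension, the coefficients of $E$, and $1/\Delta$. From now on, $O(\cdot)$ hides factors polynomial in $D$ and independent of $\tau$. We take $\tau=D^{-c}$ for a large constant integer $c$, and set

$$\delta=\tau^5,\qquad W=\tau^{-22},\qquad W_0=\tau^{-88},\qquad t=\theta/\tau.$$

As polynomials in $\theta$, both $\delta b_k(t)$ and $\delta^2b_0(t)$ have norm $O(\tau)$. So there are affine functions $X_k(\boldsymbol\zeta)$ and $X_0(\boldsymbol\zeta)$, with nonnegative slopes $O(\tau)$ and positive constant terms, such that for $\zeta_j=G_j(\theta)$ and $|t|\le3$,

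$$X_k=s_k+2\delta b_k(t)+O(\tau^{33}),\qquad X_0=1+\delta^2b_0(t)-2\delta\sum_kb_k(t)+O(\tau^{33}).\tag{11}$$

User $0$ has beamformer $(u,\theta)^T$ and direct channel $(1,0)^T$. All other users have one antenna and direct channel $1$. The following table specifies the network.

| User | Power | Budget | Interference plus noise |
|---|---|---|---|
| $0$ | $\lvert u\rvert^2+\lvert\theta\rvert^2$ | $1+4\tau^2$ | $W_0$ |
| $j'$ | $\xi_j$ | $2$ | $W\mu_jQ_j$, with $Q_j=\lvert\alpha_ju+\beta_j\theta\rvert^2+1-\alpha_j^2$ |
| $j''$ | $\zeta_j$ | $2$ | $W\mu_j\xi_j$ |
| $k$ | $x_k$ | $1$ | $X_k(\boldsymbol\zeta)+\sum_{l\ne k}\lvert A_{kl}\rvert x_l$ |
| sink | $x_*$ | $1$ | $W_0\lvert u\rvert^2+W\sum_j\mu_j\zeta_j+\sum_ks_kx_k+X_0(\boldsymbol\zeta)$ |

The sink interferes with nobody, so we may take $x_*=1$. We may also rotate the phase so that $u>0$ and then replace $\theta$ by its real part. Neither step increases $F$. Then

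$$F=W_0(u^2+u^{-2})+W\sum_j\mu_j\Big(\frac{Q_j}{\xi_j}+\frac{\xi_j}{\zeta_j}+\zeta_j\Big)+F_c,\tag{12}$$

$$F_c=\sum_{k\ne l}|A_{kl}|\frac{x_l}{x_k}+\sum_k\Big(\frac{X_k}{x_k}+s_kx_k\Big)+X_0.$$

Put $c_0=\sum_{k\ne l}|A_{kl}|+2\sum_ks_k+1$ and $F_0=2W_0+3W\sum_j\mu_j+c_0$. Write $x_k=e^{\delta y_k}$, so that the budgets of the users $k$ say $\mathbf y\le\mathbf 0$. We will use

$$\mathbf y^T\mathbf A\mathbf y=\sum_{k<l}|A_{kl}|(y_k-y_l)^2+\sum_ks_ky_k^2,\tag{13}$$

which also implies $\|\mathbf y\|^2=O(1+|E|)$ for $|t|\le3$, and $\|\mathbf y\|=O(1)$ when $E\le\Delta$.

*True instances.* Take $(t,\mathbf y)$ from Lemma 3.1, and set $u=1$, $\zeta_j=G_j(\theta)$ and $\xi_j=G_j(\theta)^2$. This point is feasible, and all signal powers are close to $1$. The first two terms of (12) sum to $F_0-c_0+O(\tau^{11})$. Expanding the exponentials and using (11) and (13) gives $F_c=c_0+\delta^2E+O(\tau^{11})$. Hence

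$$F\le F_0+\Delta\delta^2+O(\tau^{11}).$$

*False instances.* Consider a feasible point with $F\le F_0+1$. Then $W_0(u-1/u)^2=O(W)$, so $u=1+O(\tau^{33})$. The budget of user $0$ now gives $|t|\le3$, and $Q_j^{1/3}=G_j(\theta)+O(\tau^{33})$.

By the arithmetic-geometric mean inequality, the $j$-th bracket in (12) is at least $3Q_j^{1/3}$. The first two terms of (12) thus sum to at least $F_0-c_0-O(\tau^{11})$. It follows that $F_c=O(1)$ and that each bracket exceeds $3Q_j^{1/3}$ by $O(\tau^{22})$.

Write the three summands of a bracket as $Q_j^{1/3}e^{z_i}$, with $z_1+z_2+z_3=0$. Then $\sum_i(e^{z_i}-1-z_i)=O(\tau^{22})$, so $\zeta_j=G_j(\theta)+O(\tau^{11})$. Consequently (11) holds with error $O(\tau^{11})$. Since $F_c=O(1)$, we also get $1/x_k=O(1)$.

Now use $e^z+e^{-z}\ge2+z^2$ and $1/x_k=1-\delta y_k+O(\delta^2y_k^2)$. By (13),

$$F-F_0\ge\delta^2E-O(\delta^3\|\mathbf y\|^2)-O(\tau^{11})\ge\delta^2\big[(1-O(\tau))E-O(\tau)\big]\ge4\Delta\delta^2.$$

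As $4\Delta\delta^2\le1$, this lower bound holds at every feasible point.

Finally, the channels must be rational and the noise powers positive. Scale each nonzero cross channel up by a factor at most $1+\tau^{100}$ to make it rational, and give the receivers $j''$ noise $\tau^{100}$. This can only increase $F$. At the point chosen for a true instance, the increase is $O(\tau^{12})$. The lemma follows with $F_1=F_0+2\Delta\delta^2$ and $\Delta'=2\Delta\delta^2$.

## APPENDIX C: PROOF OF LEMMA 4.1

Choose a rational $s>0$ such that every $Q=c_0+\sum_\ell c_\ell\ell^2$ in the list has $s^2\sum_\ell c_\ell\le c_0$. It suffices to ensure that, for each affine function $\ell$,

$$|\ell(\psi(\mathbf z))-\ell(\psi(\mathbf 0))|\le\tfrac\eta3\max\{|\ell(\psi(\mathbf 0))|,s\}\qquad(\|\mathbf z\|_\infty\le4).\tag{14}$$

Indeed, $\ell^2$ then changes by at most $\eta\,(\ell(\psi(\mathbf 0))^2+s^2)$.

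Let $D=2m$ and $\eta'=\eta/(24D)$, and fix $\mathbf w$ in the ball. Let $\omega_\ell$ be the largest power of two not exceeding $\max\{|\ell(\mathbf w)|,s\}$. Among the linear parts of the functions $\ell/\omega_\ell$, choose $D$ with the largest absolute determinant, say those of $\ell_1,\dots,\ell_D$. By Cramer's rule, every other one is a combination of these with coefficients in $[-1,1]$. Let $n_b$ be the integer nearest to $\ell_b(\mathbf w)/(\eta'\omega_{\ell_b})$, and define $\psi$ by

$$\ell_b(\psi(\mathbf z))=\eta'\omega_{\ell_b}(n_b+z_b),\qquad1\le b\le D.$$

Then $\mathbf w$ lies in the cell of $\psi$. The left side of (14) is at most $4D\eta'\omega_\ell$, and $\max\{|\ell(\psi(\mathbf 0))|,s\}\ge(1-D\eta')\omega_\ell\ge\omega_\ell/2$. So (14) holds.

The map $\psi$ is specified by $D$ functions, $D$ powers of two with polynomially bounded exponents, and $D$ integers of size $O(1/\eta')$. We enumerate all these choices and keep those satisfying (14), which is a linear check on the coefficients.

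## APPENDIX D: PROOF OF LEMMA 4.2

All implied constants here are absolute. The function $\varphi$ is holomorphic for $|\mathrm{Im}\,s|<\pi/2$. By (4), the following asymptotics hold uniformly for $|\mathrm{Im}\,s|\le1$:

- as $\mathrm{Re}\,s\to-\infty$, $\varphi''(s)\sim(1+p)(-s)^{-2-p}$;
- as $\mathrm{Re}\,s\to+\infty$, $\varphi''(s)\sim e^{-s}/2$ for $H_2$ and $\varphi''(s)\sim e^s$ for $H_3$.

Since $\varphi''>0$ on $\mathbb R$, we obtain

$$|\varphi'(s+z)-\varphi'(s)|=O(\varphi''(s))\qquad(s\in\mathbb R,\ |z|\le1).\tag{15}$$

Let $\mathbf y$ minimize (6), and let $\boldsymbol\pi_k$ be the probability vector with entries $\pi_{jk}$ proportional to $a_{jk}e^{y_j}$. Write $\varphi_k'=\varphi'(s_k)$, $\varphi_k''=\varphi''(s_k)$ and $\mathbf d_{jl}=\mathbf e_j-\mathbf e_l$, where the $\mathbf e_j$ are the unit vectors. The gradient $\sum_k\varphi_k'(\boldsymbol\pi_k-\mathbf e_k)$ vanishes, and the Hessian is

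$$\mathbf H=\sum_k\Big[\varphi_k''\sum_j\pi_{jk}\mathbf d_{jk}\mathbf d_{jk}^T+(\varphi_k'-\varphi_k'')\sum_{j<l}\pi_{jk}\pi_{lk}\mathbf d_{jl}\mathbf d_{jl}^T\Big].$$

By (5), $\mathbf H$ is the Laplacian of a connected weighted graph. The $k$-th bracket also equals $\varphi_k''(\boldsymbol\pi_k-\mathbf e_k)(\boldsymbol\pi_k-\mathbf e_k)^T+\varphi_k'\sum_{j<l}\pi_{jk}\pi_{lk}\mathbf d_{jl}\mathbf d_{jl}^T$. Hence

$$\mathbf H\succeq\varphi_k''\pi_{jk}\mathbf d_{jk}\mathbf d_{jk}^T,\qquad\mathbf H\succeq\varphi_k'\pi_{jk}\pi_{lk}\mathbf d_{jl}\mathbf d_{jl}^T.\tag{16}$$

For a vector $\mathbf g$ with zero sum, let $\mathbf H^{-1}\mathbf g$ be the solution $\mathbf x$ of $\mathbf H\mathbf x=\mathbf g$ with $x_K=0$. We claim that

$$\mathbf H\succeq w\,\mathbf d_{jl}\mathbf d_{jl}^T,\ w>0\quad\Longrightarrow\quad\|\mathbf H^{-1}w\,\mathbf d_{jl}\|_\infty\le1.\tag{17}$$

Indeed, by the maximum principle all entries of this solution lie between $x_l$ and $x_j$. Moreover, $w(x_j-x_l)=\mathbf x^T\mathbf H\mathbf x\ge w(x_j-x_l)^2$, so $x_j-x_l\le1$.

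Now replace $a_{jk}$ by $a_{jk}e^{\delta_{jk}}$ and $\mathbf y$ by $\mathbf y+\mathbf x$, where $\boldsymbol\delta$ and $\mathbf x$ are complex, $x_K=0$, and $\|\boldsymbol\delta\|_\infty,\|\mathbf x\|_\infty\le1/30$. The perturbed quantities satisfy $|\tilde s_k-s_k|\le1$, $|\tilde\pi_{jk}|\le2\pi_{jk}$ and $\sum_j\tilde\pi_{jk}=1$. Subtracting the unperturbed gradient, which is zero, we can write the perturbed gradient as

$$\sum_k\Big[(\varphi'(\tilde s_k)-\varphi_k')\sum_j\tilde\pi_{jk}\mathbf d_{jk}+\varphi_k'\sum_{j,l}\tilde\pi_{jk}\pi_{lk}\mathbf d_{jl}\Big].$$

Let $\Psi(\boldsymbol\delta,\mathbf x)$ be its image under $\mathbf H^{-1}$. By (15)–(17), each of the $O(K^3)$ terms contributes $O(1)$. Thus $\Psi$ is holomorphic and $\|\Psi\|_\infty=O(K^3)$, whatever the conditioning of $\mathbf H$. Also $\Psi(\mathbf 0,\mathbf 0)=\mathbf 0$ and $\partial_{\mathbf x}\Psi(\mathbf 0,\mathbf 0)=\mathbf I$.

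Cauchy's estimates bound the first two derivatives of $\Psi$ by $O(K^3)$ on the polydisc of half the radius, in the operator norms induced by $\|\cdot\|_\infty$. So for small constants $c_1$ and $c$, and $\|\boldsymbol\delta\|_\infty<cK^{-6}$, the map $\mathbf x\mapsto\mathbf x-\Psi(\boldsymbol\delta,\mathbf x)$ is a $\frac12$-contraction of the ball $\|\mathbf x\|_\infty\le c_1K^{-3}$ into itself. Its fixed point is holomorphic in $\boldsymbol\delta$. For real $\boldsymbol\delta$ it is real, and by convexity it gives the minimizer of the perturbed problem (6).

The required extension is $\sum_k\varphi(\tilde s_k)$, evaluated at this fixed point. By (5) and (15), its modulus is at most $\sum_k(|\varphi(s_k)|+O(\varphi_k'))$. This is at most $2^{\mathrm{poly}(N)}$ when all $|s_k|\le\mathrm{poly}(N)$.
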